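# Connectedness in Set Optimization without Cone-Compact Values

Claude

*Autonomous unpublished manuscript*

The minimal solutions of a cone-continuous, strictly natural quasi cone-convex set optimization problem on a compact convex set are known to form a connected set when the values are cone-compact. We study how far this last assumption can be relaxed, for a closed solid pointed ordering cone. For the lower set less relation, cone-closed values suffice. With bounded convex values, by contrast, every nonempty compact subset of the feasible set is a solution set, as soon as the image space has dimension at least two.

For closed bounded convex values we prove a dichotomy. Either every nonempty closed bounded convex subset of the image space has a weakly minimal point, and the solution set is always connected, or again every nonempty compact subset occurs. A Banach space is reflexive if and only if the first alternative holds for all such cones. For the upper set less relation and cone-convex values, cone-boundedness suffices for connectedness.

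*Keywords:* Set optimization, connectedness, set less relations, cone-compactness, reflexivity.

*2020 Mathematics Subject Classification:* 49J53, 90C29, 46B10.

## 1. Introduction

In set optimization the values of a set-valued objective are compared as whole sets, most often through the lower or the upper set less relation (see [15, 17]). As in vector optimization, a basic question is whether convexity of the data forces the set of solutions to be connected.

For vector problems this question has a long history (see, for instance, [7, 18, 19, 20]). In set optimization, Han, Wang and Huang [12] obtained arcwise connectedness of the l-minimal solution set for continuous, strictly natural quasi cone-convex maps with compact values. Han [9, 10] treated p-minimal and approximate solutions, and Chen and Han [4] studied contractibility.

The closest work to ours is that of Jiménez [14, Theorems 3.9–3.12]. Using the oriented distance, he proved that the weak minimal solution set is connected if the feasible set is compact and convex and the objective is cone-continuous and natural quasi cone-convex, with cone-compact values. For the upper relation the values must also be cone-convex. Under strict natural quasi convexity the same holds for the minimal solution set.

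Cone-compactness is a substantial restriction. It excludes the unit ball of an infinite-dimensional Hilbert space ordered by the Lorentz cone, and even the region above a hyperbola in the plane. In [14] it provides both the continuity and the strict monotonicity of the scalarization. A sequential form of it is used in the recent paper [21].

In this paper we keep the other assumptions of [14] and remove this one. A cone-compact set is cone-closed and cone-bounded, and each relation needs only one of these two properties. Cone-closed values suffice for the lower relation (Theorem 3.4), and cone-bounded values suffice for the upper one (Theorem 3.7). The two roles cannot be exchanged (Example 3.8 and Corollary 4.2). For the lower relation the failure is complete: if the image space has dimension at least two, the solution sets of problems with bounded convex values are exactly the nonempty closed subsets of the feasible set.

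Our main result, Theorem 4.3, concerns the lower relation and strictly natural quasi convex maps with closed bounded convex values. It characterizes the ordered normed spaces in which connectedness survives, and shows that in all other spaces every nonempty compact set is a solution set. Reflexive spaces are of the first kind. The spaces $C[0,1]$ and $\ell^\infty$ with their usual cones are of the second kind, and so is every nonreflexive Banach space with a suitable cone.

## 2. Preliminaries

Let $X$ and $Y\neq\{0\}$ be real normed spaces. Throughout, $S\subset X$ is nonempty, compact and convex, and $F:X\rightrightarrows Y$ has nonempty values. The cone $K\subset Y$ is closed, convex, pointed and solid, and $e\in\operatorname{int}K$ is fixed. We write $a\le_K b$ if $b-a\in K$, and $K^+$ for the dual cone. For every $B\subset Y$,

$$\operatorname{cl}(B+K)+\operatorname{int}K=B+\operatorname{int}K,\qquad \operatorname{cl}(B+\operatorname{int}K)=\operatorname{cl}(B+K). \tag{1}$$

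A set $B$ is *$K$-closed* (*$K$-convex*) if $B+K$ is closed (convex). It is *$K$-bounded* if it lies in the sum of $K$ and a bounded set. It is *$K$-compact* if every cover of $B$ by sets $U+K$, with $U$ open, has a finite subcover. A $K$-compact set is $K$-closed and $K$-bounded [18].

The *weakly minimal points* of $B$ form the set $\operatorname{WMin}B=B\setminus(B+\operatorname{int}K)$. We say that $B$ has the *weak domination property* if $B\subset\operatorname{WMin}B+K$.

For nonempty $A,B\subset Y$, the set relations are

- $A\le^l_K B\iff B\subset A+K$, and $A\ll^l_K B\iff B\subset A+\operatorname{int}K$;
- $A\le^u_K B\iff A\subset B-K$, and $A\ll^u_K B\iff A\subset B-\operatorname{int}K$.

For $j\in\{l,u\}$, the relation $\le^j_K$ is a preorder and $\ll^j_K$ implies $\le^j_K$. Composing $\le^j_K$ with $\ll^j_K$, in either order, gives $\ll^j_K$.

**Definition 2.1.** ([8]) The map $F$ is *$K$-u.c.* at $x_0$ if, for each open $U\supset F(x_0)$, one has $F(x)\subset U+K$ for all $x$ near $x_0$. It is *$K$-l.c.* at $x_0$ if, for each open $U$ meeting $F(x_0)$, one has $F(x)\cap(U-K)\neq\emptyset$ for all $x$ near $x_0$. It is *$K$-continuous* if it has both properties.

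**Definition 2.2.** ([12, 17]) Write $x_t=tx_1+(1-t)x_2$ and consider the relation

$$F(x_t)\le^j_K\lambda F(x_1)+(1-\lambda)F(x_2). \tag{2}$$

The map $F$ is *natural quasi $\le^j_K$-convex* on $S$ if, for all $x_1,x_2\in S$ and $t\in(0,1)$, (2) holds for some $\lambda\in[0,1]$. It is *$\le^j_K$-convex* if (2) always holds with $\lambda=t$. The *strict* versions require $\ll^j_K$ in (2), for $x_1\ne x_2$.

**Definition 2.3.** A point $x_0\in S$ belongs to $\operatorname{Min}_j(F,S)$ if $x\in S$ and $F(x)\le^j_KF(x_0)$ imply $F(x_0)\le^j_KF(x)$. The set $\operatorname{wMin}_j(F,S)$ is defined in the same way with $\ll^j_K$.

For $j=l$, the notions in Definitions 2.1–2.3 depend only on the sets $F(x)+K$. The next lemma is a compactness-free form of part of [14, Lemmas 3.3 and 3.4].

**Lemma 2.4.** *Let $j\in\{l,u\}$.*

(i) *$\operatorname{Min}_j(F,S)\subset\operatorname{wMin}_j(F,S)$.*

(ii) *If $x_0\in\operatorname{wMin}_j(F,S)$, $x\in S$ and $F(x)\le^j_KF(x_0)$, then $x\in\operatorname{wMin}_j(F,S)$.*

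(iii) *Let $F$ be strictly natural quasi $\le^j_K$-convex on $S$, with $(-K)$-convex values if $j=u$. Then $\operatorname{Min}_j(F,S)=\operatorname{wMin}_j(F,S)$.*

**Proof.** Parts (i) and (ii) follow by composing the relations. For (iii), let $x_0\in\operatorname{wMin}_j(F,S)$ and let $x\in S\setminus\{x_0\}$ satisfy $F(x)\le^j_KF(x_0)$. At the midpoint $z$ of $x$ and $x_0$ we have, for some $\lambda$,

$$F(z)\ll^j_K\lambda F(x)+(1-\lambda)F(x_0)\le^j_KF(x_0).$$

Weak minimality gives $F(x_0)\ll^j_KF(z)$. Hence $F(x)\le^j_KF(x_0)\ll^j_KF(z)\ll^j_KF(x_0)$. Using weak minimality again, $F(x_0)\ll^j_KF(x)$. □

**Lemma 2.5.** *If $B$ is closed, bounded and convex and $C$ is compact and convex, then $\operatorname{conv}(B\cup C)$ is closed.*

**Proof.** Let $\lambda_nb_n+(1-\lambda_n)c_n\to y$. We may assume that $\lambda_n\to\lambda$ and $c_n\to c\in C$. If $\lambda=0$, then $y=c$. Otherwise $(b_n)$ converges to some $b\in B$, and $y=\lambda b+(1-\lambda)c$. □

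## 3. Closedness and connectedness

We begin with the only restriction on the weak l-minimal set that persists for arbitrary values.

**Proposition 3.1.** *If $F$ is $K$-u.c. on $S$, then $\operatorname{wMin}_l(F,S)$ is nonempty and compact.*

**Proof.** For $b\in Y$, the set $\{x\in S:b\in F(x)+K\}$ is closed, as one sees by applying upper continuity to $U=Y\setminus(b-K)$. Hence the sets $\{x\in S:F(x)\le^l_KF(x_0)\}$ are compact, and Zorn's lemma gives $\operatorname{Min}_l(F,S)\ne\emptyset$.

Put $O(x)=F(x)+\operatorname{int}K$. Let $x_n\in\operatorname{wMin}_l(F,S)$ converge to $x$, and suppose that $z\in S$ satisfies $F(x)\subset O(z)$. For large $n$ we have $F(x_n)\subset O(z)$, and then $F(z)\subset O(x_n)$ by weak minimality. Thus $F(z)\subset O(x_n)=O(z)$.

Given $b\in F(z)$, choose $\varepsilon>0$ with $b-\varepsilon e\in O(z)$. Upper continuity, applied to $U=O(x)-\varepsilon e$, gives $O(z)=O(x_n)\subset O(x)-\varepsilon e$ for large $n$. Hence $b\in O(x)$. So $F(x)\ll^l_KF(z)$, and $x$ is weak l-minimal. □

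The existence argument is standard (cf. [13]). Closedness was proved for compact values in [11] and for $K$-compact values in [14, Proposition 3.1].

Next, let $\mathcal H$ be a nonempty family of real functions on $S$ with the following property: for all $x_1,x_2\in S$ and $t\in(0,1)$ there is $\lambda\in[0,1]$ such that

$$h(x_t)\le\lambda h(x_1)+(1-\lambda)h(x_2)\qquad\forall h\in\mathcal H. \tag{3}$$

Write $x\preceq x'$ if $h(x)\le h(x')$ for all $h\in\mathcal H$, and let $E$ be the set of minimal points of this preorder. We call $W\subset S$ a *lower set* if $x\preceq y$ and $y\in W$ imply $x\in W$. The following proof adapts the classical combination of scalarization and density (see [1, 7, 18]).

**Proposition 3.2.** *If the members of $\mathcal H$ are continuous and satisfy (3), then every lower set $W$ containing $E$ is connected.*

**Proof.** Since $C(S)$ is separable, $\mathcal H$ contains a uniformly dense sequence $(h_k)$. Choose $c_k>0$ with $\sum c_k\|h_k\|_\infty<\infty$, and define the continuous functions

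$$s(x)=\sum_kc_kh_k(x),\qquad p(x,y)=\sum_kc_k\max\{h_k(x)-h_k(y),0\}.$$

For $r\ge0$ and $y\in S$, let $M(r,y)$ be the set of minimizers of $s+r\,p(\cdot,y)$ on $S$. This function is quasiconvex by (3). It takes a smaller value at $x$ than at $x'$ whenever $x\preceq x'$ and $x'\not\preceq x$. So $M(r,y)$ is a nonempty convex subset of $E$.

By Berge's maximum theorem, $M$ is upper continuous on the connected set $[0,\infty)\times S$. Therefore the union $P\subset E$ of its values is connected [8, Proposition 2.5.8].

Fix $y\in W$. The set $L(y)=\{x:x\preceq y\}=\{x:p(x,y)=0\}$ is convex and lies in $W$. If $x_n\in M(n,y)$, then $n\,p(x_n,y)\le s(y)-\min s$. Thus any cluster point of $(x_n)$ lies in $L(y)\cap\operatorname{cl}P$, and $P\cup L(y)$ is connected. Finally, $W$ is the union of these sets, all of which contain $P$. □

We apply this to the families

$$\mathcal H_l=\{x\mapsto d(y,F(x)+K):y\in Y\},\qquad \mathcal H_u=\{x\mapsto\sup\theta(F(x)):\theta\in K^+\}.$$

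**Lemma 3.3.** (i) *If $F$ is natural quasi $\le^l_K$-convex on $S$, then $\mathcal H_l$ satisfies (3), and $x\preceq x'$ means $F(x')\subset\operatorname{cl}(F(x)+K)$. The members of $\mathcal H_l$ are continuous if $F$ is $K$-continuous or Hausdorff continuous.*

(ii) *If $F$ is natural quasi $\le^u_K$-convex on $S$, with $(-K)$-convex and $(-K)$-bounded values, then $\mathcal H_u$ satisfies (3), and $x\preceq x'$ means $F(x)\subset\operatorname{cl}(F(x')-K)$. The members of $\mathcal H_u$ are continuous if $F$ is $(-K)$-continuous.*

**Proof.** (i) Property (3) follows from (2) and the inequality

$$d(y,\lambda B_1+(1-\lambda)B_2)\le\lambda d(y,B_1)+(1-\lambda)d(y,B_2).$$

The description of $\preceq$ and the Hausdorff continuous case are clear. Upper $K$-continuity, applied to the $\varepsilon$-neighbourhood of $F(x_0)$, makes $d(y,F(\cdot)+K)$ lower semicontinuous. Lower $K$-continuity, applied to small balls centred in $F(x_0)$, makes it upper semicontinuous.

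(ii) The functions are finite by boundedness, and (3) follows from (2). The description of $\preceq$ is the separation theorem. For continuity, apply Definition 2.1 to the open sets $\{\theta<c\}$ and $\{\theta>c\}$. □

**Theorem 3.4.** *Assume that $F$ is natural quasi $\le^l_K$-convex and $K$-closed valued on $S$, and that it is $K$-continuous or Hausdorff continuous on $S$. Then $\operatorname{wMin}_l(F,S)$ is connected. If $F$ is strictly natural quasi $\le^l_K$-convex, this set equals $\operatorname{Min}_l(F,S)$.*

**Proof.** For $\mathcal H_l$, the relation $x\preceq x'$ now means $F(x)\le^l_KF(x')$. Hence $E=\operatorname{Min}_l(F,S)$. Apply Lemma 2.4 and Proposition 3.2. □

For values that are not $K$-closed we use a rigidity property of upper continuity. It is in the spirit of the Choquet–Dolecki theorem on the active boundary (see [5]).

**Lemma 3.5.** *Let $F$ be $K$-u.c. at $x$. Assume that $F(x)$ has the weak domination property and is not $K$-closed. Then $F(x')\ll^l_KF(x)$ fails for all $x'$ near $x$.*

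**Proof.** Suppose that $x_n\to x$ and $F(x)\subset F(x_n)+\operatorname{int}K$. Take $b\in\operatorname{cl}(F(x)+K)\setminus(F(x)+K)$. By (1) and weak domination, there are $w_n\in\operatorname{WMin}F(x)$ with $w_n\le_Kb+e/n$. Choose $v_n\in F(x_n)$ with $w_n-v_n\in\operatorname{int}K$, and put

$$Z=(b-K)\cup\bigcup_n(v_n-K).$$

The set $Z$ is closed. Indeed, a convergent sequence in $Z$ either has infinitely many terms in one of these closed sets, or has a subsequence with $z_k\le_Kb+e/n_k$ and $n_k\to\infty$. In the latter case its limit lies in $b-K$.

Moreover, $Z\cap F(x)=\emptyset$, because $b\notin F(x)+K$ and each $w_n$ is weakly minimal. Thus $U=Y\setminus Z$ is open, contains $F(x)$ and satisfies $U+K=U$. Since $v_n\in F(x_n)\setminus U$ for all $n$, this contradicts upper continuity. □

**Theorem 3.6.** *Assume that $F$ is $K$-continuous on $S$ and that its values on $S$ have the weak domination property. If $F$ is $\le^l_K$-convex or strictly natural quasi $\le^l_K$-convex on $S$, then $W=\operatorname{wMin}_l(F,S)$ is connected.*

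**Proof.** We check the hypotheses of Proposition 3.2 for $\mathcal H_l$. Each value has a weakly minimal point, so $F(x)\ll^l_KF(x)$ never holds on $S$.

**Step 1.** *If $x\in S$ and $F(x)$ is not $K$-closed, then $x\in W$.* Otherwise $F(x')\ll^l_KF(x)$ for some $x'\in S\setminus\{x\}$. Either convexity assumption gives $F(z)\ll^l_KF(x)$ for every $z$ in the open segment between $x$ and $x'$. This contradicts Lemma 3.5.

**Step 2.** *$W$ is a lower set.* Let $x\preceq x_0\in W$. If $F(x)$ is $K$-closed, then $F(x)\le^l_KF(x_0)$ and Lemma 2.4(ii) applies. If not, Step 1 applies.

**Step 3.** *$E\subset W$.* Let $x_0\in E$ and suppose that $F(x)\ll^l_KF(x_0)$ for some $x\in S$. Then $x\preceq x_0$, and so $x_0\preceq x$. By (1),

$$F(x_0)\subset F(x)+\operatorname{int}K\subset F(x_0)+\operatorname{int}K,$$

which is impossible. □

For the upper relation no closedness assumption is needed.

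**Theorem 3.7.** *Assume that $F$ is $(-K)$-continuous and natural quasi $\le^u_K$-convex on $S$, with $(-K)$-convex and $(-K)$-bounded values. Then $W=\operatorname{wMin}_u(F,S)$ is connected. If $F$ is strictly natural quasi $\le^u_K$-convex, this set equals $\operatorname{Min}_u(F,S)$.*

**Proof.** We use $\mathcal H_u$ and put $O(x)=F(x)-\operatorname{int}K$. By Lemma 3.3 and (1), $x\preceq x'$ means $O(x)\subset O(x')$. Hence

$$W_0=\{x_0\in S:\ F(x)\not\subset O(x_0)\ \ \forall x\in S\}$$

is a lower set, and it is contained in $W$.

**Case 1: $W=W_0$.** By Proposition 3.2 it suffices to prove that $E\subset W_0$. Suppose that $x_0\in E$ and $F(x)\subset O(x_0)$ for some $x\in S$. Then $O(x)=O(x_0)$ by minimality, so $x\notin W_0$. However, if $x'\in S$ and $F(x')\subset O(x)$, then likewise $O(x')=O(x_0)\supset F(x)$. Thus $x\in W$, a contradiction.

**Case 2: there is $x_0\in W\setminus W_0$.** Then $F(x_0)\ll^u_KF(x_0)$, so $x_0$ belongs to

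$$C=\{x\in S:F(x)\subset O(x_0)\}.$$

This set is open in $S$ by upper continuity. It is convex by (2), since $O(x_0)$ is convex. Weak minimality of $x_0$ gives $O(x)=O(x_0)$ for all $x\in C$.

We claim that $x_0\preceq x$ for every $x\in S$. For $x\notin C$, let $z$ be the first point outside $C$ on the segment from $x_0$ to $x$. By continuity, $h(z)=h(x_0)$ for all $h\in\mathcal H_u$. If $z=x$, we are done. Otherwise

$$F(z)\le^u_K\lambda F(x_0)+(1-\lambda)F(x)$$

for some $\lambda$, and $\lambda<1$ because $z\notin C$. Then $h(x_0)\le\lambda h(x_0)+(1-\lambda)h(x)$ for all $h\in\mathcal H_u$, which proves the claim.

Consequently $F(x_0)\ll^u_KF(x)$ for all $x\in S$, and so $W\subset C$. Lemma 2.4(ii) gives $C\subset W$. Hence $W$ is convex.

The last assertion is Lemma 2.4(iii). □

Theorems 3.4 and 3.7 contain [14, Theorems 3.9–3.12]. The cone in [14] need not be closed, but this makes no difference. Passing to its closure preserves the hypotheses and the sets $\operatorname{wMin}_j$, pointedness has not been used, and Lemma 2.4 does not need closedness.

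In Theorem 3.7, boundedness cannot be replaced by closedness.

**Example 3.8.** Let $S=[-1,1]$, $Y=\mathbb R^2$ and $K=\{(s,t):t\ge|s|\}$. For $r\ge1$ put

$$\psi_r(s)=\min_{q\ge r}\frac{s+q}{2\sqrt q}\quad(s\ge0),\qquad B_r=\operatorname{graph}\psi_r-K.$$

Thus $\psi_r$ is affine on $[0,r]$ and equals $\sqrt s$ for $s\ge r$. The closed convex sets $B_r$ increase to $\mathbb R^2$ as $r\to\infty$. Define $F(x)=B_{\max\{1,1/x\}}$ for $x>0$ and $F(0)=\mathbb R^2$. For $x<0$, let $F(x)$ be the reflection of $F(-x)$ in the $t$-axis.

The map $F$ is $(-K)$-continuous. At $0$ this follows from $B_r\uparrow\mathbb R^2$. Elsewhere, $F(x)$ is obtained by subtracting $K$ from the union of a fixed curve and a continuously varying compact segment.

It is also natural quasi $\le^u_K$-convex. If $x_1x_2\ge0$, put all the weight in (2) on the point nearer to $0$. If $x_1x_2<0$, take $\lambda=1/2$. The right-hand side then contains $(0,\sqrt s)$ for all large $s$, so it equals $\mathbb R^2$.

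Values at points of the same sign share boundary points, and values at points of opposite signs are incomparable. Also $F(1)\ll^u_KF(0)$, while $F(0)\ll^u_KF(x)$ fails for $x\ne0$. Hence $\operatorname{wMin}_u(F,S)=S\setminus\{0\}$.

## 4. Prescribed solution sets

We now show that one bounded $K$-convex set without weakly minimal points is enough to produce every compact solution set. The values will differ only in which boundary points they contain.

**Theorem 4.1.** *Let $\dim Y\ge2$, and let $G_0\subset Y$ be nonempty, bounded and $K$-convex, with $\operatorname{WMin}G_0=\emptyset$. For every nonempty compact set $A\subset S$ there is a $K$-continuous, strictly $\le^l_K$-convex map $F:X\rightrightarrows Y$ with bounded $K$-convex values such that*

$$\operatorname{Min}_l(F,S)=\operatorname{wMin}_l(F,S)=A.$$

*If $G_0$ is closed, convex, or both, the values can be chosen with the same properties.*

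**Proof. Step 1.** *A smooth plane section.* Let $\Pi$ be a two-dimensional subspace containing $e$, and let $D\subset\Pi$ be a closed disc for some Euclidean structure on $\Pi$. Put $G=G_0+D$ and $O=G+K$. As $G_0\subset G_0+\operatorname{int}K$, the convex set $O$ is open and equals $G+\operatorname{int}K$.

Consider

$$\Omega=O\cap\Pi=\big((G_0+K)\cap\Pi\big)+D.$$

This is a nonempty open convex subset of $\Pi$, stable under addition of $K\cap\Pi$. It contains no line, because $O\subset-re+K$ for large $r$ and $K$ is pointed. Its boundary in $\Pi$ is therefore the graph, in the direction $e$, of a finite convex function that is not affine.

Each boundary point $p$ lies on a translate of $D$ contained in $\operatorname{cl}\Omega$. So $\Omega$ has a unique outer unit normal $\nu(p)$ there, and $\nu$ is continuous and nonconstant. Choose a compact boundary arc $J$ on which $\nu$ is nonconstant. Then $\nu(J)$ contains a Cantor set $\mathcal C$.

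**Step 2.** *Definition of $F$.* Every nonempty compact metric space is a continuous image of the Cantor set, so there is a continuous surjection $\pi:\mathcal C\to A$. For $x\in X$ define

$$T(x)=\{p\in J:\ \nu(p)\in\mathcal C,\ \pi(\nu(p))=x\},\qquad F(x)=G\cup\operatorname{conv}T(x).$$

The map $T$ has compact graph, its values lie in $\operatorname{cl}O\setminus O$, and $T(x)\neq\emptyset$ exactly when $x\in A$. Since $G\subset F(x)\subset\operatorname{cl}O$, (1) gives

$$F(x)+\operatorname{int}K=O\qquad\forall x\in X. \tag{4}$$

The set $F(x)+K=O\cup(\operatorname{conv}T(x)+K)$ is convex, because an open segment joining a point of $O$ to a point of $\operatorname{cl}O$ lies in $O$.

**Step 3.** *Strict convexity.* Let $x_1\neq x_2$, $a_i\in F(x_i)$, $t\in(0,1)$ and $a=ta_1+(1-t)a_2$. By (4), we must show that $a\in O$. This is clear if $a_1$ or $a_2$ lies in $G$.

Otherwise $a$ is a convex combination of points of $J$ that gives positive weight to some $p\in T(x_1)$ and some $q\in T(x_2)$. If $a\notin O$, the supporting line of $\Omega$ at $a$ contains both $p$ and $q$. Then $\nu(p)=\nu(q)$, so $x_1=x_2$, a contradiction.

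**Step 4.** *Continuity.* An open set $U$ meeting $F(x_0)$ also meets $O=G+K$. Hence $U-K$ meets $G\subset F(x)$ for every $x$, and $F$ is $K$-l.c.

Now let $U\supset F(x_0)$ be open. Since $T$ has compact graph and $\operatorname{conv}T(x_0)$ is a compact, possibly empty, subset of $U$, we have $\operatorname{conv}T(x)\subset U$ for $x$ near $x_0$. Thus $F(x)\subset U$ for these $x$, and $F$ is $K$-u.c.

**Step 5.** *The solutions.* By (4), $F(z)\ll^l_KF(x)$ holds if and only if $F(x)\subset O$, that is, if and only if $x\notin A$. This condition does not involve $z$. So every point of $A$ is weak l-minimal. If $x\in S\setminus A$ and $a\in A$, then $F(a)\ll^l_KF(x)$, but not conversely. Hence $\operatorname{wMin}_l(F,S)=A$, and Lemma 2.4(iii) gives the other equality.

Finally, $F(x)$ is closed if $G_0$ is. If $G_0$ is convex, replace $F(x)$ by its convex hull. This does not change $F(x)+K$, and by Lemma 2.5 it preserves closedness. □

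In this construction $\operatorname{cl}(F(x)+K)$ does not depend on $x$. The oriented distance scalarization of [14] is therefore constant and does not detect $A$.

**Corollary 4.2.** *Let $\dim Y\ge2$. A set $A\subset S$ equals $\operatorname{Min}_l(F,S)$ for some $K$-continuous, strictly natural quasi $\le^l_K$-convex map $F$ with bounded convex values if and only if $A$ is nonempty and closed.*

**Proof.** Necessity follows from Lemma 2.4(iii) and Proposition 3.1. For sufficiency, apply Theorem 4.1 to $G_0=\{te:0<t\le1\}$. □

When the values are also closed, Theorems 3.6 and 4.1 meet exactly.

**Theorem 4.3.** *The following statements about $(Y,K)$ are equivalent.*

(a) *$\operatorname{Min}_l(F,S)$ is connected for all $X$ and $S$ and every $K$-continuous, strictly natural quasi $\le^l_K$-convex map $F$ with closed bounded convex values.*

(b) *Every nonempty closed bounded convex subset of $Y$ has a weakly minimal point.*

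(c) *Every norm bounded $\le_K$-decreasing sequence $(y_n)$ satisfies $\bigcap_n\operatorname{cl}\operatorname{conv}\{y_k:k\ge n\}\ne\emptyset$.*

*If they fail, then for all $X$ and $S$, every nonempty compact subset of $S$ equals $\operatorname{Min}_l(F,S)=\operatorname{wMin}_l(F,S)$ for some map as in (a), which can be taken strictly $\le^l_K$-convex.*

**Proof.** (b)⇒(a). Let $B$ be closed, bounded and convex, and let $b\in B$. By (b), the section $B\cap(b-K)$ has a weakly minimal point, and this point is also weakly minimal in $B$. So $B$ has the weak domination property. Apply Theorem 3.6 and Lemma 2.4(iii).

If (b) fails, then $Y$ is infinite-dimensional, and Theorem 4.1 gives the last assertion. Taking for $A$ a two-point set shows that (a) fails.

(c)⇒(b). We use the Brézis–Browder argument [3] (cf. also [2]). Let $B$ be nonempty, closed, bounded and convex, and take $\theta\in K^+\setminus\{0\}$. Starting from any $y_1\in B$, choose $y_{n+1}\in B\cap(y_n-K)$ with

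$$\theta(y_{n+1})\le\inf\theta\big(B\cap(y_n-K)\big)+1/n.$$

A point $w$ of the intersection in (c) belongs to $B$ and satisfies $w\le_Ky_n$ for all $n$. If $a\in B$ and $w-a\in\operatorname{int}K$, then $\theta(a)<\theta(w)\le\theta(a)+1/n$ for all $n$, which is absurd. So $w\in\operatorname{WMin}B$.

(b)⇒(c). Suppose that $(y_n)$ violates (c). Put $z_n=y_n+2^{-n}e$ and $H_n=\operatorname{cl}\operatorname{conv}\{z_k:k\ge n\}$. Then $z_n-z_{n+1}\in\operatorname{int}K$. Also $\bigcap_nH_n=\emptyset$, because $z_n-y_n\to0$.

Given $b\in H_1$, choose $n$ with $b\notin H_n$. By Lemma 2.5,

$$H_1=\operatorname{conv}\big(\{z_1,\dots,z_{n-1}\}\cup H_n\big).$$

So $b$ is a convex combination in which some $z_k$, $k<n$, has weight $\alpha>0$. Replacing $z_k$ by $z_{k+1}$ gives the point $b-\alpha(z_k-z_{k+1})$ of $H_1$. Therefore $\operatorname{WMin}H_1=\emptyset$, and (b) fails. □

Recall that $K$ is *normal* if there is $N$ such that $0\le_Ky\le_Kz$ implies $\|y\|\le N\|z\|$. It is *fully regular* if every norm bounded monotone sequence converges [16].

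**Corollary 4.4.** *If $K$ is normal, statement (a) holds if and only if $K$ is fully regular. In particular, (a) holds if $Y$ is a Banach space and some $\theta\in Y^*$ satisfies $\theta(k)\ge\|k\|$ on $K$. It fails for the positive cone of $C(Q)$, for every infinite compact Hausdorff space $Q$.*

**Proof.** Full regularity implies (c). Conversely, let $w$ belong to the intersection in (c). Given $\varepsilon>0$, take a convex combination $c$ of $y_1,\dots,y_m$ with $\|c-w\|<\varepsilon$. For $n\ge m$ we have $0\le_Ky_n-w\le_Kc-w$, so $\|y_n-w\|\le N\varepsilon$. Thus $y_n\to w$.

If $\theta\ge\|\cdot\|$ on $K$, bounded monotone sequences are Cauchy. In $C(Q)$, take disjointly supported functions $u_k\ge0$ of norm one. The sequence $-\sum_{k\le n}u_k$ is bounded and decreasing, but not Cauchy. □

To treat all cones at once, we need to turn a bounded sequence into a decreasing one.

**Lemma 4.5.** *Every bounded sequence in $Y$ has a subsequence $(y_n)$ with the following property. There are a closed solid pointed convex cone $K'$ and a sequence $(z_n)$ such that $z_n-y_n\to0$ and $z_n-z_{n+1}\in\operatorname{int}K'$ for all $n$.*

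**Proof.** Let $Y_0$ be the closed span of the sequence, and let $(g_k)$ be a sequence in the unit ball of $Y^*$ that separates the points of $Y_0$. Then

$$\rho(y)=d(y,Y_0)+\sum_k2^{-k}|g_k(y)|$$

is a continuous norm on $Y$. By a diagonal argument, there is a subsequence with $\rho(y_n-y_{n+1})\le2^{-n}$.

Choose $v\in Y$ and a linear functional $f$ with $|f|\le\rho$ and $f(v)=\rho(v)=1$. The cone $K'=\{y:\rho(y)\le2f(y)\}$ is closed, convex and pointed, and its interior contains $\{y:\rho(y)<2f(y)\}$. For $z_n=y_n+8\cdot2^{-n}v$ we have

$$\rho(z_n-z_{n+1})\le5\cdot2^{-n}<6\cdot2^{-n}\le2f(z_n-z_{n+1}).\qquad\square$$

**Corollary 4.6.** *Let $Y$ be a Banach space.*

(i) *Statement (a) holds for every closed solid pointed convex cone in $Y$ if and only if $Y$ is reflexive.*

(ii) *Statement (a), with "closed bounded" in place of "closed bounded convex", holds for every such cone if and only if $\dim Y<\infty$.*

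**Proof.** (i) In a reflexive space, (c) follows from weak compactness. If $Y$ is not reflexive, Šmulian's theorem [6, Theorem V.6.2] gives a decreasing sequence of nonempty closed bounded convex sets with empty intersection. Pick one point from each set and apply Lemma 4.5. The resulting sequence $(z_n)$ violates (c) for $K'$.

(ii) In finite dimension the values are compact, and Theorem 3.4 applies. Otherwise, apply Lemma 4.5 to a bounded sequence whose terms are at mutual distance at least one. The set $G_0=\{z_n:n\ge1\}$ is closed and bounded, and has no weakly minimal point for $K'$. It is $K'$-convex, because the sets $z_n+K'$ increase. Now apply Theorem 4.1. □

By Theorem 3.6, the dichotomy of Theorem 4.3 also holds for the weak l-minimal sets of $\le^l_K$-convex maps. For natural quasi convex maps that are neither convex nor strict, Theorem 3.4 covers closed bounded convex values in reflexive spaces, where such values are $K$-closed. We do not determine the exact condition on $(Y,K)$ for that larger class of maps.
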